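\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{open}{Open problem}
\theoremstyle{definition}
\newtheorem{remark}[lemma]{Remark}
\numberwithin{equation}{section}

\title[Sobolev remainders, heat kernels and inradius]{On Sobolev remainders, heat kernels\\ and inradius in convex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that on an open convex subset of $\mathbb{R}^3$ with inradius $R$, the Sobolev inequality with its best constant admits the remainder term $(\pi/(3R))^2\int |u|^2$, and that $\pi/3$ is optimal. This is a critical counterpart of the Hersch-Protter estimate. We deduce it from a sharp pointwise bound on the Dirichlet heat kernel of a convex set in terms of its inradius, valid in every dimension. For $N\ge 3$ we also show that, among convex sets of given inradius, slabs maximize the harmonic radius and the convex integral means of the Green function, wherever the pole is placed. Finally, for $p=2$ and $N\ge 3$, we identify the sharp constant in an open problem of Brasco up to a relative error $o(2^*-q)$, as the exponent $q$ tends to the critical one.
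\end{abstract}

\maketitle
\begin{center}
\begin{minipage}{10cm}
\small
\tableofcontents
\end{minipage}
\end{center}

\section{Introduction}

\subsection{Overview}
Let $\Omega\subset\mathbb{R}^N$ be an open set. Its {\it generalized principal frequencies} are the numbers
\[
\lambda_{p,q}(\Omega)=\inf_{u\in C^\infty_0(\Omega)\setminus\{0\}}\frac{\|\nabla u\|^p_{L^p(\Omega)}}{\|u\|^p_{L^q(\Omega)}},
\]
and $\lambda(\Omega)=\lambda_{2,2}(\Omega)$ is the bottom of the spectrum of the Dirichlet Laplacian. Let $R_\Omega$ be the {\it inradius}, that is, the supremum of the radii of the balls contained in $\Omega$. For convex sets, Hersch \cite{He} and Protter \cite{Pr} proved that
\begin{equation}
\label{HP}
\lambda(\Omega)\ge\left(\frac{\pi}{2}\right)^2\frac{1}{R_\Omega^2},
\end{equation}
with equality for the slab
\[
\Sigma=\mathbb{R}^{N-1}\times(-1,1).
\]
In \cite{Br}, Brasco proved the sharp analogue of \eqref{HP} for $\lambda_{p,p}$. He also showed that $\lambda_{p,q}$ is bounded from below by a power of the inradius for subcritical $q>p$ but not for $q<p$, and he asked for the best constant in the former case. The range $q\le p$ is by now well understood: see \cite{BM,PP,PZ} for sharp substitutes when $q<p$, and \cite{DP} for a monotonicity result which contains \eqref{HP}. Much less is known for $q>p$.

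Here we take $p=2$ and look at the far end of this range, namely at $q=2^*=2N/(N-2)$ with $N\ge3$. As recalled in \cite[Section 6]{Br}, the geometry is then lost, because $\lambda_{2,2^*}(\Omega)$ always equals the best Sobolev constant $\mathcal{S}_N$. To recover it, one may ask whether \eqref{HP} and the Sobolev inequality can be merged into a single estimate.

No Sobolev term can be added to \eqref{HP} itself. For instance, if $N=3$ and $u=\varphi(x'/L)\cos(\pi x_3/2)$ with $\varphi\in C^\infty_0(\mathbb{R}^2)$, the quantity $\int_\Sigma|\nabla u|^2-(\pi/2)^2\int_\Sigma|u|^2$ does not depend on $L$, while $\|u\|_{L^6(\Sigma)}$ diverges as $L\to+\infty$. The question is thus how much of the constant $(\pi/2)^2$ survives next to the full Sobolev term. This is measured by
\[
\lambda^*(\Omega)=\inf_{u\in C^\infty_0(\Omega)\setminus\{0\}}\frac{\displaystyle\int_\Omega|\nabla u|^2\,dx-\mathcal{S}_N\left(\int_\Omega|u|^{2^*}\,dx\right)^\frac{2}{2^*}}{\displaystyle\int_\Omega|u|^2\,dx}.
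\]
Brezis and Nirenberg \cite{BN} discovered that $\lambda^*$ vanishes identically if $N\ge4$, whereas
\begin{equation}
\label{BNball}
\lambda^*(B_R)=\left(\frac{\pi}{2}\right)^2\frac{1}{R^2}\qquad\mbox{ if } N=3.
\end{equation}
By symmetrization, this gives a sharp lower bound on $\lambda^*(\Omega)$ in terms of the volume, see \cite{BL,BN}. Like the Faber-Krahn inequality, such a bound says nothing about slabs and very little about elongated sets. On smooth bounded domains of $\mathbb{R}^3$, Druet \cite{Dr} characterized $\lambda^*$ through the Green function of $-\Delta-\lambda$, but this function is seldom explicit.

\subsection{The results of this paper}
Our first result is the sharp bound on $\lambda^*$ in terms of the inradius. We recall that $\mathcal{S}_3=3\,(\pi/2)^{4/3}$.

\begin{theorem}
\label{teo:main}
Let $\Omega\subset\mathbb{R}^3$ be an open convex set with $R_\Omega<+\infty$. Then
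\begin{equation}
\label{main}
\int_\Omega|\nabla u|^2\,dx\ge\mathcal{S}_3\left(\int_\Omega|u|^6\,dx\right)^\frac13+\left(\frac{\pi}{3}\right)^2\frac{1}{R_\Omega^2}\int_\Omega|u|^2\,dx,\qquad\mbox{ for every } u\in C^\infty_0(\Omega).
\end{equation}
In other words, $R_\Omega^2\,\lambda^*(\Omega)\ge(\pi/3)^2$. This bound is an equality:
\begin{itemize}
\item for the slab $\Sigma$;
\item in the limit $\varepsilon\to0^+$, for the collapsing pyramids
\[
C_\varepsilon=\Big\{x\in\mathbb{R}^3\,:\,0<x_3<\varepsilon\,\big(1-\max\{|x_1|,|x_2|\}\big)\Big\}.
\]
\end{itemize}
\end{theorem}

\begin{remark}[Upper bound]
Since $\lambda^*$ decreases when the set grows, \eqref{BNball} gives the reverse estimate. For convex subsets of $\mathbb{R}^3$ we thus have
\[
\left(\frac{\pi}{3}\right)^2\le R_\Omega^2\,\lambda^*(\Omega)\le\left(\frac{\pi}{2}\right)^2,
\]
with slabs optimal on the left and balls on the right.
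\end{remark}

Theorem \ref{teo:main} is a consequence of a pointwise form of \eqref{HP}, which holds in any dimension. Let $k_\Omega(t,x,y)$ be the Dirichlet heat kernel of $\Omega$, and set
\[
g(t,r)=(4\pi t)^{-\frac N2}\,e^{-\frac{r^2}{4t}},\qquad \vartheta(t)=\sum_{n\in\mathbb{Z}}(-1)^n\,e^{-\frac{n^2}{t}}.
\]

\begin{theorem}
\label{teo:heat}
Let $N\ge2$ and let $\Omega\subset\mathbb{R}^N$ be an open convex set with $R_\Omega<+\infty$. Then
\begin{equation}
\label{heat}
k_\Omega(t,x,y)\le\vartheta\left(\frac{t}{R_\Omega^2}\right)g(t,|x-y|),\qquad\mbox{ for every } t>0 \mbox{ and } x,y\in\Omega.
\end{equation}
Equality holds if $\Omega$ is a slab and $x,y$ lie on its middle hyperplane. If $\Omega$ is not a slab, the inequality is always strict.
\end{theorem}

In probabilistic terms, among all convex sets of given inradius and all Brownian bridges of given duration, the chance of staying inside is largest for a bridge which starts and ends in the middle of a slab. Since $t^{-1}\log\vartheta(t)\to-\pi^2/4$ as $t\to+\infty$, the estimate \eqref{HP} is the large time limit of \eqref{heat}.

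Our method applies to the Green function $G_\Omega$ and to the harmonic radius $\rho_\Omega$ as well. Their definitions are recalled in Section \ref{sec:2}. For $N\ge3$, we set
\[
\varrho_N=\left(2\sum_{n=1}^\infty\frac{(-1)^{n+1}}{(2n)^{N-2}}\right)^{-\frac{1}{N-2}},\qquad\mbox{ so that }\quad\varrho_3=\frac{1}{\log2},\quad\varrho_4=\frac{2\sqrt6}{\pi}.
\]

\begin{theorem}
\label{teo:green}
Let $N\ge3$, let $\Omega\subset\mathbb{R}^N$ be an open convex set with $R_\Omega=1$, and let $y\in\Omega$. Then
\begin{equation}
\label{radius}
\rho_\Omega(y)\le\rho_\Sigma(0)=\varrho_N.
\end{equation}
Moreover, for every $r>0$ and every convex function $\Phi:[0,+\infty)\to[0,+\infty)$ with $\Phi(0)=0$,
\begin{equation}
\label{means}
\int_{\partial B_r(y)}\Phi\big(G_\Omega(x,y)\big)\,d\mathcal{H}^{N-1}(x)\le\int_{\partial B_r(0)}\Phi\big(G_\Sigma(x,0)\big)\,d\mathcal{H}^{N-1}(x).
\end{equation}
\end{theorem}

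Lastly, we return to \cite[Open problem 1]{Br}. For $p=2$ and $2<q<2^*$, it asks for the value of
\[
\mathcal{C}(N,q)=\inf\Big\{R_\Omega^{\beta}\,\lambda_{2,q}(\Omega)\,:\,\Omega\subset\mathbb{R}^N\mbox{ open convex},\ R_\Omega<+\infty\Big\},\qquad\beta=\frac{N-2}{q}\,(2^*-q).
\]
By exhaustion, the infimum is the same if only bounded sets are admitted.

\begin{theorem}
\label{teo:near}
Let $N\ge3$. For every $\rho>\varrho_N$ there exists $q_0=q_0(N,\rho)\in(2,2^*)$ such that
\begin{equation}
\label{near}
\lambda_{2,q}(B_\rho)\le\mathcal{C}(N,q)\le\lambda_{2,q}(\Sigma)\le\lambda_{2,q}(B_{\varrho_N}),\qquad\mbox{ for } q_0<q<2^*.
\end{equation}
In particular, $\mathcal{C}(N,q)=\big(1+o(2^*-q)\big)\,\lambda_{2,q}(\Sigma)$ as $q\nearrow2^*$.
\end{theorem}

A dilation by a fixed factor changes $\lambda_{2,q}$ by a relative amount of order $2^*-q$, so this is the accuracy needed to detect the size of a set. Theorem \ref{teo:near} is only asymptotic: it does not settle the open problem for any fixed $q$.

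\begin{remark}[Previous results]
The works closest to Theorem \ref{teo:heat} are \cite{BK,BLM,MH}. Ba\~nuelos and Kr\"oger \cite{BK} bounded $\int_\Omega k_\Omega(t,x,y)\,dy$ by the corresponding quantity for the slab of the same inradius. Ba\~nuelos, Lata\l a and M\'endez-Hern\'andez \cite{BLM} and M\'endez-Hern\'andez \cite{MH} proved inequalities of Brascamp-Lieb-Luttinger type at fixed inradius. From these they derived comparison results for heat kernels and related quantities, also for stable processes. We are not aware of a sharp inradius bound which retains the Gaussian factor for every pair $x,y$, and this is the feature we use in Theorems \ref{teo:main} and \ref{teo:near}. For estimates of $k_\Omega$ on convex sets up to multiplicative constants, see \cite{Se}.

The planar analogue of \eqref{radius} is the theorem of Szeg\H{o} \cite{Sz} that the conformal radius of a convex set is at most $(4/\pi)\,R_\Omega$. In higher dimension, comparison with a half-space gives the constant $2$; see \cite{BF} for a survey on the harmonic radius. Integral means as in \eqref{means} were estimated by Ba\~nuelos, Carroll and Housworth \cite{BCH}, in the plane and with the pole at the center of a largest inscribed disc.
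\end{remark}

\begin{remark}[Method of proof]
As in \cite{Br,He}, we start from the hyperplanes which support $\Omega$ at its contact points with a largest ball. If $y$ is the center of this ball, the pyramids used in those papers provide a barrier for $k_\Omega(\cdot,\cdot,y)$. For other poles this barrier is no longer a supersolution, and Theorem \ref{teo:main} requires all of them. We therefore do not cut the set. We attach one moving point to each hyperplane, and we apply a maximum principle to all these points at once, with the weights that balance the normals.

Maximum principles involving several points go back to Korevaar \cite{Ko}; see \cite{Bo,Sa} for their relation with inequalities of Brunn-Minkowski type. The passage from a kernel bound to a sharp Sobolev inequality by duality is borrowed from Benguria, Frank and Loss \cite{BFL}.
\end{remark}

\subsection{Plan of the paper}
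Section \ref{sec:2} collects the tools. We prove Theorem \ref{teo:heat} in Section \ref{sec:3} and Theorem \ref{teo:main} in Section \ref{sec:4}. Section \ref{sec:5} contains a lower bound of Makai type, the proof of Theorem \ref{teo:green} and a sharp $L^\infty$ estimate for the Poisson equation. Theorem \ref{teo:near} is proved in Section \ref{sec:6}, which closes with a question. Two computations on $\vartheta$ are postponed to Appendix \ref{sec:A}.

\section{Preliminaries}
\label{sec:2}

\subsection{Notation}
Convex sets are always nonempty. We write $B_r(y)$ for open balls, $B_r=B_r(0)$, and $q'=q/(q-1)$. The uniform probability measure on $\mathbb{S}^{N-1}$ is denoted by $\sigma$. All kernels are extended by zero outside their domain.

We use a few standard facts on heat kernels, see for example \cite{Gr}. If $\Omega$ is open and connected, then $k_\Omega$ is smooth and symmetric, and $0<k_\Omega(t,x,y)\le g(t,|x-y|)$ for $x,y\in\Omega$. The kernel increases with the set, and $k_{D_j}\nearrow k_\Omega$ pointwise if the open sets $D_j$ increase to $\Omega$. We put
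\[
w_\Omega(t,x,y)=\frac{k_\Omega(t,x,y)}{g(t,|x-y|)}.
\]
For a half-space this ratio is $1-e^{-ab/t}$, where $a,b$ are the distances of $x,y$ from the boundary. Let $\Omega\ne\mathbb{R}^N$ be convex and let $d_\Omega$ be the distance from $\partial\Omega$. The supporting half-space at a boundary point closest to $x$ gives
\begin{equation}
\label{boundary}
w_\Omega(t,x,y)\le\frac{d_\Omega(x)\,\big(d_\Omega(x)+|x-y|\big)}{t}.
\end{equation}
For fixed $y$, the heat equation for $k_\Omega$ shows that $v=\log w_\Omega(\cdot,\cdot,y)$ solves
\begin{equation}
\label{eqv}
v_t=\Delta v+|\nabla v|^2-\frac1t\,\langle x-y,\nabla v\rangle,\qquad\mbox{ in }(0,+\infty)\times\Omega.
\end{equation}

Now let $N\ge3$. For $0\le\mu<\lambda(\Omega)$, the inverse of $-\Delta-\mu$ with Dirichlet conditions has kernel
\[
G^\mu_\Omega(x,y)=\int_0^\infty e^{\mu t}\,k_\Omega(t,x,y)\,dt,
\]
and $G_\Omega=G_\Omega^0$ is the {\it Green function}. The fundamental solution is $\Gamma(r)=\int_0^\infty g(t,r)\,dt=c_N\,r^{2-N}$, with $c_3=1/(4\pi)$. The {\it harmonic radius} $\rho_\Omega(y)$ is defined by
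\begin{equation}
\label{defradius}
\Gamma(\rho_\Omega(y))=\lim_{x\to y}\Big(\Gamma(|x-y|)-G_\Omega(x,y)\Big)=\int_0^\infty\Big(g(t,0)-k_\Omega(t,y,y)\Big)\,dt.
\end{equation}

\subsection{A geometric lemma}
The next lemma is a variant of the one used in \cite[Section 2]{Br}. It is the only property of the inradius needed for our kernel estimates.

\begin{lemma}
\label{lm:weights}
Let $\Omega\subset\mathbb{R}^N$ be an open convex set with $R_\Omega<+\infty$. There exist $\nu_1,\dots,\nu_m\in\mathbb{S}^{N-1}$ and $\alpha_1,\dots,\alpha_m>0$ such that
\begin{equation}
\label{balance}
\sum_{i=1}^m\alpha_i=1,\qquad\sum_{i=1}^m\alpha_i\,\nu_i=0,
\end{equation}
and
\begin{equation}
\label{Z}
Z(\mathbf{x}):=\sum_{i=1}^m\alpha_i\,\langle x_i,\nu_i\rangle<R_\Omega,\qquad\mbox{ for every }\mathbf{x}=(x_1,\dots,x_m)\in\Omega^m.
\end{equation}
\end{lemma}

\begin{proof}
Suppose first that $\Omega$ is bounded, and let $B_{R_\Omega}(\xi)\subset\Omega$. The continuous function $\psi(\nu)=\sup_{x\in\Omega}\langle x-\xi,\nu\rangle$ has minimum $R_\Omega$ on $\mathbb{S}^{N-1}$. Let $K$ be the compact set where this minimum is attained.

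The origin belongs to the convex hull of $K$. Otherwise, there would be a vector $e$ with $\langle e,\nu\rangle<0$ on $K$. By compactness, $\psi(\nu)-s\,\langle e,\nu\rangle>R_\Omega$ on the whole sphere for small $s>0$, and $\Omega$ would contain a larger ball centered at $\xi+s\,e$.

By Carath\'eodory's Theorem, \eqref{balance} then holds with $m=N+1$, $\nu_i\in K$ and $\alpha_i\ge0$. Consequently,
\[
Z(\mathbf{x})=\sum_{i=1}^m\alpha_i\,\langle x_i-\xi,\nu_i\rangle\le R_\Omega,\qquad\mbox{ for }\mathbf{x}\in\Omega^m.
\]
If $\Omega$ is unbounded, we apply this to $\Omega\cap B_j$ and let $j\to\infty$ along a subsequence for which weights and vectors converge. In both cases we discard the vanishing weights. The inequality is strict, since $Z$ is a nonzero linear function and $\Omega^m$ is open.
\end{proof}

\subsection{The kernel of the slab}
By the method of images, for $x,y\in\Sigma$ with $y_N=0$ we have
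\begin{equation}
\label{slab}
w_\Sigma(t,x,y)=W(t,x_N),\qquad\mbox{ where }\quad W(t,z)=\sum_{n\in\mathbb{Z}}(-1)^n\,e^{-\frac{n^2-nz}{t}}\quad\mbox{ for }|z|<1.
\end{equation}
In particular, $W(t,0)=\vartheta(t)$. We set $W(t,z)=0$ for $|z|\ge1$. Jacobi's triple product identity reads
\begin{equation}
\label{jacobi}
W(t,z)=\prod_{n=1}^\infty\Big(1-e^{-\frac{2n}{t}}\Big)\Big(1-e^{-\frac{2n-1-z}{t}}\Big)\Big(1-e^{-\frac{2n-1+z}{t}}\Big),\qquad|z|\le1.
\end{equation}
From this formula we see that, for $|z|<1$, the function $V=\log W$ is negative and even in $z$, that $V_{zz}<0$, and that $V(t,z)\to0$ as $t\to0^+$. Hence $V_z(t,0)=0$, and $V(t,\cdot)$ is strictly decreasing on $[0,1)$. Equation \eqref{eqv} becomes
\begin{equation}
\label{eqV}
V_t=V_{zz}+V_z^2-\frac zt\,V_z.
\end{equation}

\subsection{Duality}
Let $\mathcal{F}(\Omega)$ be the class of bounded measurable functions $f\ge0$ which vanish outside a bounded subset of $\Omega$. The following equivalence is well known.

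\begin{lemma}
\label{lm:dual}
Let $N\ge3$, $0\le\mu<\lambda(\Omega)$, $2<q\le2^*$ and $c>0$. Then
\[
\int_\Omega|\nabla u|^2\,dx-\mu\int_\Omega|u|^2\,dx\ge c\,\|u\|_{L^q}^2,\qquad\mbox{ for every }u\in C_0^\infty(\Omega),
\]
if and only if
\[
\iint G^\mu_\Omega(x,y)\,f(x)\,f(y)\,dx\,dy\le\frac1c\,\|f\|_{L^{q'}}^2,\qquad\mbox{ for every }f\in\mathcal{F}(\Omega).
\]
\end{lemma}

\begin{proof}
Let $\mathcal{Q}$ be the quadratic form of $\mathcal{L}=-\Delta-\mu$. It is coercive on $W^{1,2}_0(\Omega)$. The first inequality extends to this space by density. Applied to $u=\mathcal{L}^{-1}f$, it gives
\[
\left(\int f\,u\,dx\right)^2\le\|f\|^2_{L^{q'}}\,\|u\|^2_{L^q}\le\frac1c\,\|f\|^2_{L^{q'}}\,\mathcal{Q}(u)=\frac1c\,\|f\|^2_{L^{q'}}\int f\,u\,dx,
\]
which is the second one. Conversely, given $u\in C^\infty_0(\Omega)$, we take $f=|u|^{q-2}u$. By the Cauchy-Schwarz inequality for $\mathcal{Q}$ and the positivity of $G^\mu_\Omega$,
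\[
\|u\|_{L^q}^{2q}=\left(\int f\,u\,dx\right)^2\le\mathcal{Q}(u)\int|f|\,\mathcal{L}^{-1}|f|\,dx\le\frac1c\,\mathcal{Q}(u)\,\|u\|_{L^q}^{2q-2}.\qedhere
\]
\end{proof}

The dual form of the Sobolev inequality in $\mathbb{R}^N$ is the sharp Hardy-Littlewood-Sobolev inequality (see \cite[Theorems 4.3 and 8.3]{LL})
\begin{equation}
\label{HLS}
\iint\Gamma(|x-y|)\,f(x)\,f(y)\,dx\,dy\le\frac{1}{\mathcal{S}_N}\,\|f\|^2_{L^{\frac{2N}{N+2}}(\mathbb{R}^N)}.
\end{equation}
Equality holds for $f(x)=(\varepsilon^2+|x|^2)^{-(N+2)/2}$, with any $\varepsilon>0$.

\section{Proof of Theorem \ref{teo:heat}}
\label{sec:3}

We prove a stronger estimate, in which the point $x$ is split into $m$ independent points. We write $z_+=\max\{z,0\}$.

\begin{proposition}
\label{prop:key}
Let $\Omega\subset\mathbb{R}^N$ be an open convex set with $R_\Omega=1$, and let $\alpha_i,\nu_i,Z$ be as in Lemma \ref{lm:weights}. For every $t>0$, $y\in\Omega$ and $\mathbf{x}\in\Omega^m$, we have
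\begin{equation}
\label{key}
\prod_{i=1}^m w_\Omega(t,x_i,y)^{\alpha_i}\le W\big(t,Z(\mathbf{x})_+\big).
\end{equation}
\end{proposition}

\begin{proof}
By exhaustion, it is enough to prove \eqref{key} with $w_D$ in place of $w_\Omega$ and with the same $\alpha_i,\nu_i$. Here $D$ is an open bounded convex set with $y\in D$ and $\overline D\subset\Omega$. By \eqref{Z} and compactness, there is $z_0\in(0,1)$ such that $Z\le z_0$ on $D^m$.

Let $v=\log w_D(\cdot,\cdot,y)\le0$. We fix $T,\varepsilon>0$ and define
\[
F(t,\mathbf{x})=\sum_{i=1}^m\alpha_i\,v(t,x_i)-V\big(t,Z(\mathbf{x})_+\big)-\varepsilon\,t,\qquad(t,\mathbf{x})\in(0,T]\times D^m.
\]
Since $T$ and $\varepsilon$ are arbitrary, we only have to show that $F\le0$. Assume instead that $\sup F>0$.

\vskip.2cm\noindent
{\bf Step 1: choice of a maximum point.} We have $F\le-V(t,z_0)$, which tends to $0$ as $t\to0^+$. When $t$ stays away from $0$, \eqref{boundary} shows that $F\to-\infty$ uniformly as one of the points $x_i$ approaches $\partial D$. Hence $F$ attains its maximum at some $(t,\mathbf{x})\in(0,T]\times D^m$.

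Suppose that $Z(\mathbf{x})\le0$, and let $x^*$ be a maximum point of $v(t,\cdot)$ in $D$. By \eqref{balance} we have $Z(x^*,\dots,x^*)=0$. Thus, replacing every $x_i$ with $x^*$ leaves the term $V(t,Z_+)$ unchanged and does not decrease $F$. Setting $z=Z(\mathbf{x})$, we may therefore assume that
\[
\mbox{either }\ z>0,\qquad\mbox{ or }\ z=0\ \mbox{ and }\ x_1=\dots=x_m=x^*.
\]
Below, the derivatives of $V$ are evaluated at $(t,z)$.

\vskip.2cm\noindent
{\bf Step 2: optimality conditions.} We claim that
\begin{equation}
\label{first}
\nabla v(t,x_i)=V_z\,\nu_i,\qquad i=1,\dots,m.
\end{equation}
If $z>0$, this is the condition $\nabla_{x_i}F=0$. If $z=0$, both sides vanish.

Moving a single point $x_i$ orthogonally to $\nu_i$ does not change $Z$. By maximality,
\begin{equation}
\label{tangential}
\langle D^2v(t,x_i)\,\tau,\tau\rangle\le0,\qquad\mbox{ for every }\tau\perp\nu_i.
\end{equation}
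Next we move all the points together, each along its own vector $\nu_i$. The function
\[
\phi(s)=\sum_{i=1}^m\alpha_i\,v(t,x_i+s\,\nu_i)-V(t,z+s)
\]
satisfies $\phi(s)\le\phi(0)$ for small $s\ge0$. Moreover, $\phi'(0)=0$ by \eqref{first}. Therefore $\phi''(0)\le0$, that is,
\begin{equation}
\label{normal}
\sum_{i=1}^m\alpha_i\,\langle D^2v(t,x_i)\,\nu_i,\nu_i\rangle\le V_{zz}.
\end{equation}
We compute $\Delta v(t,x_i)$ in an orthonormal basis containing $\nu_i$. Then \eqref{tangential} and \eqref{normal} give
\begin{equation}
\label{laplace}
\sum_{i=1}^m\alpha_i\,\Delta v(t,x_i)\le V_{zz}.
\end{equation}

\vskip.2cm\noindent
{\bf Step 3: conclusion.} By \eqref{first} and \eqref{balance}, the pole drops out of the drift term:
\[
\sum_{i=1}^m\alpha_i\,\langle x_i-y,\nabla v(t,x_i)\rangle=V_z\left(z-\Big\langle y,\sum_{i=1}^m\alpha_i\,\nu_i\Big\rangle\right)=z\,V_z.
\]
Also, $|\nabla v(t,x_i)|^2=V_z^2$ for each $i$. From \eqref{eqv}, \eqref{eqV} and \eqref{laplace} we obtain
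\begin{equation}
\label{time}
F_t(t,\mathbf{x})+\varepsilon=\sum_{i=1}^m\alpha_i\,\Delta v(t,x_i)-V_{zz}\le0.
\end{equation}
On the other hand, $F_t(t,\mathbf{x})\ge0$ at a maximum point with $t\in(0,T]$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:heat}]
By scaling, we may suppose that $R_\Omega=1$.

\vskip.2cm\noindent
{\bf Part 1: the inequality.} We choose $x_1=\dots=x_m=x$ in \eqref{key}. Then $Z(\mathbf{x})=0$, and we get $w_\Omega(t,x,y)\le\vartheta(t)$. By \eqref{slab}, equality holds on the middle hyperplane of a slab.

\vskip.2cm\noindent
{\bf Part 2: rigidity.} Suppose that $w_\Omega(t,x,y)=\vartheta(t)$ for some $t,x,y$. We define $F$ as above on $(0,+\infty)\times\Omega^m$, with $\varepsilon=0$ and $v=\log w_\Omega(\cdot,\cdot,y)$. By Proposition \ref{prop:key}, it has an interior maximum at $(t,x,\dots,x)$, and $x$ maximizes $v(t,\cdot)$. The computations of Steps 2 and 3 apply at this point, where $F_t=0$. By \eqref{time}, equality holds in \eqref{laplace}, hence also in \eqref{tangential}.

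The matrix $D^2v(t,x)$ is negative semidefinite, so it vanishes on each hyperplane $\nu_i^\perp$. It is not zero, because its trace is $V_{zz}<0$. It follows that $\nu_i=\pm e$ for a single unit vector $e$, and by \eqref{balance} each sign carries total weight $1/2$. By \eqref{Z}, the set $\Omega$ is contained in a slab $\Sigma'$ of width $2$.

The function $k_{\Sigma'}(\cdot,\cdot,y)-k_\Omega(\cdot,\cdot,y)$ is a nonnegative solution of the heat equation in $(0,+\infty)\times\Omega$. By Part 1 applied to $\Sigma'$, it vanishes at $(t,x)$. By the strong maximum principle, it vanishes on $(0,t]\times\Omega$. If $\Omega\ne\Sigma'$, some point of $\partial\Omega$ belongs to $\Sigma'$. At that point $k_\Omega$ tends to $0$ by \eqref{boundary}, while $k_{\Sigma'}$ is positive. Thus $\Omega=\Sigma'$.
\end{proof}

\section{Proof of Theorem \ref{teo:main}}
\label{sec:4}

In this section $N=3$. For $0<\kappa<\pi/2$, we set
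\[
\chi_\kappa(t)=(4\pi t)^{-\frac32}\,\Big(1-e^{\kappa^2t}\,\vartheta(t)\Big).
\]
By Lemma \ref{lm:A1}, there is $t_\kappa>0$ such that $\chi_\kappa<0$ on $(0,t_\kappa)$ and $\chi_\kappa>0$ on $(t_\kappa,+\infty)$. By Lemma \ref{lm:A2},
\begin{equation}
\label{logcos}
\int_0^\infty\chi_\kappa(t)\,dt=\frac{\log(2\cos\kappa)}{4\pi}.
\end{equation}
The constant $\pi/3$ in \eqref{main} is the zero of the right-hand side.

\begin{proof}[Proof of Theorem \ref{teo:main}]
The product $R_\Omega^2\,\lambda^*(\Omega)$ is scale invariant, so we take $R_\Omega=1$.

\vskip.2cm\noindent
{\bf Part 1: the inequality.} Let $\kappa=\pi/3$. By \eqref{HP}, we have $\kappa^2<\lambda(\Omega)$. Take $x\neq y$ in $\Omega$ and put $r=|x-y|$. The function $t\mapsto e^{-r^2/(4t)}$ is increasing. By Theorem \ref{teo:heat}, the sign of $\chi_\kappa$ and \eqref{logcos},
\[
\frac{1}{4\pi r}-G_\Omega^{\kappa^2}(x,y)\ge\int_0^\infty e^{-\frac{r^2}{4t}}\,\chi_\kappa(t)\,dt\ge e^{-\frac{r^2}{4t_\kappa}}\int_0^\infty\chi_\kappa(t)\,dt=0.
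\]
Thus $G^{\kappa^2}_\Omega(x,y)\le\Gamma(|x-y|)$. Inequality \eqref{main} now follows from \eqref{HLS} and Lemma \ref{lm:dual}.

\vskip.2cm\noindent
{\bf Part 2: the slab.} We use the concentration argument which is customary for this problem (see \cite{BN,Dr}), in dual form. Fix $\pi/3<\kappa<\pi/2$. We can write
\[
G^{\kappa^2}_\Sigma(x,y)=\Gamma(|x-y|)+E(x,y),\qquad E(x,y)=\int_0^\infty\Big(e^{\kappa^2t}\,k_\Sigma(t,x,y)-g(t,|x-y|)\Big)\,dt.
\]
For $x,y\in B_{1/2}$, the maximum principle in $B_1$ gives
\[
0\le g(t,|x-y|)-k_\Sigma(t,x,y)\le g(t,|x-y|)-k_{B_1}(t,x,y)\le\sup_{s>0}g(s,1/2).
\]
Hence the integrand defining $E$ is bounded in absolute value by $C\,t^{-1/2}$ for $t\le1$. For $t\ge1$ it is bounded by $C\,t^{-3/2}$, by \eqref{heat} and Lemma \ref{lm:A1}. So $E$ is continuous on $B_{1/2}\times B_{1/2}$. By \eqref{logcos},
\[
E(0,0)=-\frac{\log(2\cos\kappa)}{4\pi}>0.
\]
Thus there are $\delta\in(0,1/2)$ and $\eta>0$ such that $E\ge\eta$ on $B_\delta\times B_\delta$.

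Let $U_\varepsilon(x)=\varepsilon^{1/2}\,(\varepsilon^2+|x|^2)^{-1/2}$, which solves $-\Delta U_\varepsilon=3\,U_\varepsilon^5$ in $\mathbb{R}^3$. We put $f_\varepsilon=U_\varepsilon^5\,1_{B_\delta}$. The function $U_\varepsilon^5$ is extremal in \eqref{HLS}, and its Newtonian potential is $U_\varepsilon/3$. Therefore
\[
\iint\Gamma(|x-y|)\,f_\varepsilon(x)\,f_\varepsilon(y)\,dx\,dy\ge\frac{\|U^5_\varepsilon\|^2_{L^{6/5}(\mathbb{R}^3)}}{\mathcal{S}_3}-\frac23\int_{\mathbb{R}^3\setminus B_\delta}U_\varepsilon^6\,dx\ge\frac{\|f_\varepsilon\|^2_{L^{6/5}}}{\mathcal{S}_3}-C\,\varepsilon^3.
\]
Since $\int f_\varepsilon\,dx\ge c\,\varepsilon^{1/2}$ for $\varepsilon<\delta$, for small $\varepsilon$ we get
\[
\iint G^{\kappa^2}_\Sigma(x,y)\,f_\varepsilon(x)\,f_\varepsilon(y)\,dx\,dy\ge\frac{\|f_\varepsilon\|^2_{L^{6/5}}}{\mathcal{S}_3}-C\,\varepsilon^3+\eta\,c^2\,\varepsilon>\frac{\|f_\varepsilon\|^2_{L^{6/5}}}{\mathcal{S}_3}.
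\]
By Lemma \ref{lm:dual}, this means that $\lambda^*(\Sigma)<\kappa^2$. Letting $\kappa\searrow\pi/3$ and using Part 1, we find $\lambda^*(\Sigma)=(\pi/3)^2$.

\vskip.2cm\noindent
{\bf Part 3: the pyramids.} We have $R_{C_\varepsilon}=\varepsilon/(1+\sqrt{1+\varepsilon^2})$, so that
\[
\frac{1}{R_{C_\varepsilon}}\,C_\varepsilon=\Big\{x\in\mathbb{R}^3\,:\,0<x_3<1+\sqrt{1+\varepsilon^2}-\varepsilon\,\max\{|x_1|,|x_2|\}\Big\}.
\]
Every function in $C^\infty_0(\mathbb{R}^2\times(0,2))$ is admissible for these sets when $\varepsilon$ is small. Hence
\[
\limsup_{\varepsilon\to0^+}R_{C_\varepsilon}^2\,\lambda^*(C_\varepsilon)\le\lambda^*(\Sigma)=\left(\frac\pi3\right)^2,
\]
and Part 1 gives the opposite bound.
\end{proof}

\section{Further sharp bounds}
\label{sec:5}

\subsection{Isoperimetric ratios}
We first record the critical analogue of the Makai-type estimate in \cite[Section 5]{Br}. Here $P(\Omega)$ is the perimeter of $\Omega$.

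\begin{corollary}
Every open bounded convex set $\Omega\subset\mathbb{R}^3$ satisfies
\[
\lambda^*(\Omega)\ge\left(\frac{\pi}{9}\right)^2\left(\frac{P(\Omega)}{|\Omega|}\right)^2,
\]
and the constant is optimal.
\end{corollary}

\begin{proof}
We combine Theorem \ref{teo:main} with the classical inequality $R_\Omega\le3\,|\Omega|/P(\Omega)$, see \cite[Section 5]{Br}. The latter is an identity for the pyramids $C_\varepsilon$, because $|C_\varepsilon|=4\varepsilon/3$ and $P(C_\varepsilon)=4\,(1+\sqrt{1+\varepsilon^2})$. This proves optimality.
\end{proof}

\subsection{The Green function}
So far we have used Proposition \ref{prop:key} mainly with coinciding points. For distinct points it restricts the size of the superlevel sets of $w_\Omega$, through the following lemma.

\begin{lemma}
\label{lm:band}
Let $N\ge3$, and let $\alpha_i>0$ and $\nu_i\in\mathbb{S}^{N-1}$ satisfy \eqref{balance}. Let $0<b<1$, and let $A\subset\mathbb{S}^{N-1}$ be a measurable set such that $\sum_i\alpha_i\,\langle\omega_i,\nu_i\rangle\le b$ for all $\omega_1,\dots,\omega_m\in A$. Then
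\[
\sigma(A)\le\sigma\big(\{\omega\,:\,|\langle\omega,e_N\rangle|<b\}\big).
\]
\end{lemma}

\begin{proof}
We may suppose that $\sigma(A)>0$. We put $b_i=\sup_{\omega\in A}\langle\omega,\nu_i\rangle$, so that $\sum_i\alpha_i\,b_i\le b$. Since some $b_i$ is smaller than $1$, we also have $\sigma(A)<1$.

Under $\sigma$, each coordinate has density $f(z)=c\,(1-z^2)^{(N-3)/2}$ on $(-1,1)$, which is log-concave. Let $s_0$ be defined by $\int_{-1}^{s_0}f\,dz=\sigma(A)$, and note that $b_i\ge s_0$. For $s\in[s_0,1]$, we define $a=a(s)$ and $J(s)$ by
\[
\int_a^sf(z)\,dz=\sigma(A),\qquad J(s)=\int_a^sz\,f(z)\,dz.
\]
The function $J$ is continuous. On $(s_0,1)$ we have $a'=f(s)/f(a)$ and $J'=f(s)\,(s-a)>0$. By the concavity of $\log f$,
\[
(\log J')'=\frac{f'(s)}{f(s)}+\frac{1-a'}{s-a}\le\frac{\log a'+1-a'}{s-a}\le0.
\]
Thus $J$ is strictly increasing and concave.

Among the subsets of $\{\langle\omega,\nu_i\rangle\le b_i\}$ with measure $\sigma(A)$, the integral of $\langle\omega,\nu_i\rangle$ is largest on $\{a(b_i)\le\langle\omega,\nu_i\rangle\le b_i\}$. Hence, by \eqref{balance},
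\[
0=\sum_{i=1}^m\alpha_i\int_A\langle\omega,\nu_i\rangle\,d\sigma\le\sum_{i=1}^m\alpha_i\,J(b_i)\le J(b).
\]
Since $f$ is even, $J(b)\ge0$ forces $a(b)\ge-b$. Therefore $\sigma(A)=\int_{a(b)}^bf\,dz\le\int_{-b}^bf\,dz$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{teo:green}]
By \eqref{defradius} and Theorem \ref{teo:heat},
\begin{equation}
\label{h0}
\Gamma(\rho_\Omega(y))\ge\int_0^\infty g(t,0)\,\big(1-\vartheta(t)\big)\,dt=2\sum_{n=1}^\infty(-1)^{n+1}\,\Gamma(2n)=\Gamma(\varrho_N),
\end{equation}
with equality for $\Omega=\Sigma$ and $y=0$. We could integrate term by term because the partial sums of $\sum_{n\ge1}(-1)^{n+1}g(t,2n)$ lie between $0$ and $g(t,2)$. As $\Gamma$ is decreasing, this proves \eqref{radius}.

We now fix $t,r>0$ and claim that, for every $\ell>0$,
\begin{equation}
\label{distribution}
\sigma\big(\{\omega\,:\,w_\Omega(t,y+r\,\omega,y)>\ell\}\big)\le\sigma\big(\{\omega\,:\,w_\Sigma(t,r\,\omega,0)>\ell\}\big).
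\end{equation}
Call $A$ the set on the left. If $\ell\ge\vartheta(t)$, it is empty. Otherwise $\ell=W(t,z)$ for some $z\in(0,1)$, and the set on the right is the band $\{|\langle\omega,e_N\rangle|<z/r\}$. We may assume that $z<r$. If $\omega_1,\dots,\omega_m\in A$, then \eqref{key} with $x_i=y+r\,\omega_i$ gives $W(t,Z(\mathbf{x})_+)>W(t,z)$. Hence
\[
r\sum_{i=1}^m\alpha_i\,\langle\omega_i,\nu_i\rangle=Z(\mathbf{x})<z,
\]
and \eqref{distribution} follows from Lemma \ref{lm:band}.

Let $Y\subset\mathbb{S}^{N-1}$ be measurable, and let $Y^\#$ be the equatorial band with the same measure. Equatorial bands are nested, so \eqref{distribution} yields
\[
\sigma\big(Y\cap\{w_\Omega(t,y+r\,\omega,y)>\ell\}\big)\le\sigma\big(Y^\#\cap\{w_\Sigma(t,r\,\omega,0)>\ell\}\big).
\]
We integrate in $\ell$, multiply by $g(t,r)$ and integrate in $t$. This gives
\[
\int_YG_\Omega(y+r\,\omega,y)\,d\sigma\le\int_{Y^\#}G_\Sigma(r\,\omega,0)\,d\sigma.
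\]
For $s\ge0$, the choice $Y=\{\omega\,:\,G_\Omega(y+r\,\omega,y)>s\}$ leads to
\[
\int\big(G_\Omega(y+r\,\omega,y)-s\big)_+\,d\sigma\le\int_{Y^\#}\big(G_\Sigma(r\,\omega,0)-s\big)\,d\sigma\le\int\big(G_\Sigma(r\,\omega,0)-s\big)_+\,d\sigma.
\]
Every $\Phi$ as in the statement is an integral of the functions $(\,\cdot-s)_+$, $s\ge0$, with respect to a positive measure. This proves \eqref{means}.
\end{proof}

As a consequence, the slab is optimal in the second order version of Brasco's problem with $L^\infty$ as the target space.

\begin{corollary}
Let $N\ge3$ and $N/2<\gamma<+\infty$, and let $\Omega\subset\mathbb{R}^N$ be an open convex set with $R_\Omega<+\infty$. For $f\in L^\gamma(\Omega)$, the solution $u(y)=\int_\Omega G_\Omega(x,y)\,f(x)\,dx$ of the Dirichlet problem for $-\Delta u=f$ satisfies
\[
\|u\|_{L^\infty(\Omega)}\le\|G_\Sigma(\cdot,0)\|_{L^{\gamma'}(\Sigma)}\,R_\Omega^{2-\frac N\gamma}\,\|f\|_{L^\gamma(\Omega)}.
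\]
The constant is finite and sharp. For $N=3$ and $\gamma=2$, the estimate reads
\[
\|u\|^2_{L^\infty(\Omega)}\le\frac{R_\Omega}{8\pi}\int_\Omega|\Delta u|^2\,dx.
\]
\end{corollary}

\begin{proof}
We use \eqref{means} with $\Phi(s)=s^{\gamma'}$, integrate in $r$, and conclude by H\"older's inequality and scaling. The constant is finite because $G_\Sigma(\cdot,0)$ is integrable and bounded by $\Gamma$, and $\gamma'<N/(N-2)$. Equality holds on $\Sigma$ for $f=G_\Sigma(\cdot,0)^{\gamma'-1}$. For $N=3$, the semigroup property and the eigenfunction expansion on $(-1,1)$ give
\[
\int_\Sigma G_\Sigma(x,0)^2\,dx=\int_0^\infty t\,k_\Sigma(t,0,0)\,dt=\frac{1}{4\pi}\sum_{j=0}^\infty\int_0^\infty e^{-\frac{(2j+1)^2\pi^2}{4}t}\,dt=\frac{1}{8\pi}.\qedhere
\]
\end{proof}

\section{Almost critical principal frequencies}
\label{sec:6}

Let $N\ge3$. By Theorem \ref{teo:heat}, every open convex set with $R_\Omega=1$ satisfies
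\begin{equation}
\label{Gbound}
G_\Omega(x,y)\le\mathcal{G}(|x-y|),\qquad\mbox{ where }\quad\mathcal{G}(r)=\int_0^\infty g(t,r)\,\vartheta(t)\,dt.
\end{equation}
The function $\mathcal{G}$ is positive and decreasing. The same is true of
\[
h(r)=\Gamma(r)-\mathcal{G}(r)=\int_0^\infty g(t,r)\,\big(1-\vartheta(t)\big)\,dt,
\]
which is continuous on $[0,+\infty)$, with $h(0)=\Gamma(\varrho_N)$ by \eqref{h0}. We set
\[
\mathcal{I}(f)=\iint\mathcal{G}(|x-y|)\,f(x)\,f(y)\,dx\,dy.
\]
Since $\mathcal{G}$ is a superposition of Gaussians, $\sqrt{\mathcal{I}}$ is a seminorm on $L^2(\mathbb{R}^N)$ and
\begin{equation}
\label{L2}
\mathcal{I}(f)\le\Theta\,\|f\|^2_{L^2},\qquad\mbox{ with }\quad\Theta=\int_0^\infty\vartheta(t)\,dt<+\infty.
\end{equation}

\begin{proof}[Proof of Theorem \ref{teo:near}]
The second inequality in \eqref{near} holds by definition. The final assertion follows from \eqref{near}, because $\lambda_{2,q}(B_\rho)=(\varrho_N/\rho)^\beta\,\lambda_{2,q}(B_{\varrho_N})$ and $\rho$ can be taken arbitrarily close to $\varrho_N$.

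\vskip.2cm\noindent
{\bf Part 1: the upper bound.} We use Hersch's harmonic transplantation, see \cite{BF,He2}. Let $D$ be a smooth bounded domain and $y\in D$. Any radial function in $W^{1,2}_0(B_{\rho_D(y)})$ can be written as a function of the Green function of this ball with pole at the center. If we replace that Green function with $G_D(\cdot,y)$, we obtain an element of $W^{1,2}_0(D)$ with the same Dirichlet integral and with an $L^q$ norm at least as large.

Since $\lambda_{2,q}$ of a ball is attained by a radial function, $\lambda_{2,q}(D)\le\lambda_{2,q}(B_{\rho_D(y)})$. We apply this with $y=0$ to a sequence of ellipsoids $D_j$ increasing to $\Sigma$. By \eqref{defradius} we have $\rho_{D_j}(0)\to\varrho_N$. Hence $\lambda_{2,q}(\Sigma)\le\lambda_{2,q}(B_{\varrho_N})$.

\vskip.2cm\noindent
{\bf Part 2: the lower bound.} Fix $\rho>\varrho_N$, and choose $\delta\in(0,\rho)$ so small that
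\[
\eta:=h(2\delta)-\Gamma(\rho)>0.
\]
Suppose that the first inequality in \eqref{near} fails along a sequence $q_j\nearrow2^*$. We put $M_j=1/\lambda_{2,q_j}(B_\rho)$. Testing with fixed functions in $C^\infty_0(B_\rho)$ shows that
\begin{equation}
\label{liminf}
\liminf_{j\to\infty}M_j\ge\frac{1}{\mathcal{S}_N}.
\end{equation}
By Lemma \ref{lm:dual}, \eqref{Gbound} and Riesz's rearrangement inequality \cite[Theorem 3.7]{LL}, there are radially nonincreasing functions $f_j\in\mathcal{F}(\mathbb{R}^N)$ with
\begin{equation}
\label{absurd}
\|f_j\|_{L^{q_j'}}=1\qquad\mbox{ and }\qquad\mathcal{I}(f_j)>M_j.
\end{equation}
We set
\[
a_j=\int_{B_\delta}f_j\,dx,\qquad b_j=\int_{\mathbb{R}^N\setminus B_\delta}f_j^{q_j'}\,dx.
\]
The sequence $a_j$ is bounded, so we may assume that it converges to some $a\ge0$.

We first show that $a=0$. Let $L>\delta$. By monotonicity, $f_j\le|B_L|^{-1/q_j'}$ outside $B_L$. Thus \eqref{L2} gives
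\[
\mathcal{I}(f_j\,1_{\mathbb{R}^N\setminus B_L})\le\Theta\,|B_L|^{1-\frac{2}{q_j'}}.
\]
By \eqref{HLS}, H\"older's inequality and the properties of $h$,
\[
\mathcal{I}(f_j\,1_{B_L})\le\frac{1}{\mathcal{S}_N}\,|B_L|^{\frac{N+2}{N}-\frac{2}{q_j'}}-h(2\delta)\,a_j^2.
\]
Observe that $2/q_j'\to(N+2)/N$. From \eqref{liminf}, \eqref{absurd} and the triangle inequality, we get
\[
\left(\frac{1}{\mathcal{S}_N}\right)^\frac12\le\left(\frac{1}{\mathcal{S}_N}-h(2\delta)\,a^2\right)^\frac12+\Theta^\frac12\,|B_L|^{-\frac1N}.
\]
Letting $L\to+\infty$, we conclude that $a=0$.

We now split $f_j=\varphi_j+\psi_j$, with $\varphi_j=f_j\,1_{B_\delta}$. By Newton's Theorem, the Newtonian potential of $\varphi_j$ equals $a_j\,\Gamma(|x|)$ outside $B_\delta$. Subtracting the constant $a_j\,\Gamma(\rho)$ from it, we obtain the Green potential of $\varphi_j$ in $B_\rho$. By Lemma \ref{lm:dual} and the fact that $2/q_j'>1$,
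\[
\begin{split}
\mathcal{I}(\varphi_j)&\le\iint\Gamma(|x-y|)\,\varphi_j(x)\,\varphi_j(y)\,dx\,dy-h(2\delta)\,a_j^2\\
&=\iint G_{B_\rho}(x,y)\,\varphi_j(x)\,\varphi_j(y)\,dx\,dy-\eta\,a_j^2\le M_j\,(1-b_j)-\eta\,a_j^2.
\end{split}
\]
The norms of $\Gamma(|\cdot|)$ in $L^{q_j}(\mathbb{R}^N\setminus B_\delta)$ are uniformly bounded for large $j$. Using $\mathcal{G}\le\Gamma$ and the inequalities of H\"older and Young, we bound the mixed term by
\[
2\iint\mathcal{G}(|x-y|)\,\psi_j(x)\,\varphi_j(y)\,dx\,dy\le2\,a_j\int\Gamma(|x|)\,\psi_j\,dx\le C\,a_j\,b_j^{1/q_j'}\le\frac{b_j}{2\,\mathcal{S}_N}+C'\,a_j^{q_j},
\]
with $C,C'$ independent of $j$. Finally, $\psi_j\le a_j/|B_\delta|$ by monotonicity, so \eqref{L2} gives
\[
\mathcal{I}(\psi_j)\le\Theta\left(\frac{a_j}{|B_\delta|}\right)^{2-q_j'}b_j=o(1)\,b_j.
\]
Adding the three estimates, we arrive at
\[
\mathcal{I}(f_j)\le M_j-\left(M_j-\frac{1}{2\,\mathcal{S}_N}-o(1)\right)b_j-\Big(\eta-C'\,a_j^{q_j-2}\Big)\,a_j^2.
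\]
For large $j$ both brackets are positive, by \eqref{liminf} and since $a_j\to0$. This contradicts \eqref{absurd}.
\end{proof}

Our arguments rest on the linearity of the Laplacian, whereas the estimate of \cite{Br} holds for every $p$. We therefore close with the following question.

\begin{open}
Let $1<p<N<p^2$ with $p\ne2$. Put $p^*=Np/(N-p)$ and $\mathcal{S}_{N,p}=\lambda_{p,p^*}(\mathbb{R}^N)$. Determine the largest constant $C$ such that
\[
\int_\Omega|\nabla u|^p\,dx\ge\mathcal{S}_{N,p}\left(\int_\Omega|u|^{p^*}\,dx\right)^\frac{p}{p^*}+\frac{C}{R_\Omega^p}\int_\Omega|u|^p\,dx,
\]
for every open convex set $\Omega\subset\mathbb{R}^N$ and every $u\in C^\infty_0(\Omega)$. Is it given by the slab?
\end{open}

\appendix

\section{The function $\vartheta$}
\label{sec:A}

\begin{lemma}
\label{lm:A1}
The function $t\mapsto-t^{-1}\log\vartheta(t)$ is strictly increasing on $(0,+\infty)$. It tends to $0$ as $t\to0^+$ and to $\pi^2/4$ as $t\to+\infty$.
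\end{lemma}

\begin{proof}
Put $s=e^{-1/t}$. We take $z=0$ in \eqref{jacobi}, expand each logarithm and sum the geometric series in $n$. This gives
\[
-\log\vartheta(t)=\sum_{j=1}^\infty\frac1j\,\frac{2\,s^j+s^{2j}}{1-s^{2j}}=\sum_{j=1}^\infty\left(\frac2j\,\frac{s^j}{1-s^j}-\frac{2}{2j}\,\frac{s^{2j}}{1-s^{2j}}\right)=\sum_{j\ge1\text{ odd}}\frac2j\,\frac{s^j}{1-s^j}.
\]
Therefore
\[
-\frac{\log\vartheta(t)}{t}=\sum_{j\ge1\text{ odd}}\frac{2}{j^2}\,\frac{j/t}{e^{j/t}-1}.
\]
The function $\tau/(e^\tau-1)$ decreases strictly from $1$ to $0$ on $(0,+\infty)$. Since the sum of $2/j^2$ over the odd integers $j\ge1$ is $\pi^2/4$, the lemma follows.
\end{proof}

\begin{lemma}
\label{lm:A2}
For $0\le\kappa<\pi/2$, we have
\[
\int_0^\infty(4\pi t)^{-\frac32}\,\Big(1-e^{\kappa^2t}\,\vartheta(t)\Big)\,dt=\frac{\log(2\cos\kappa)}{4\pi}.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lm:A1}, the integral
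\[
I(\zeta)=\int_0^\infty(4\pi t)^{-\frac32}\,\Big(1-e^{\zeta t}\,\vartheta(t)\Big)\,dt
\]
converges absolutely and is holomorphic in the half-plane $\{\mathrm{Re}\,\zeta<\pi^2/4\}$. For $a,r>0$, we have the classical formulas
\[
\int_0^\infty(4\pi t)^{-\frac32}\,e^{-a^2t-\frac{r^2}{4t}}\,dt=\frac{e^{-ar}}{4\pi r},\qquad\int_0^\infty(4\pi t)^{-\frac32}\,\big(1-e^{-a^2t}\big)\,dt=\frac{a}{4\pi}.
\]
Inserting the series which defines $\vartheta$, we find
\[
4\pi\,I(-a^2)=a+\sum_{n=1}^\infty(-1)^{n+1}\,\frac{e^{-2an}}{n}=\log(2\cosh a).
\]
Thus $e^{4\pi I(\zeta)}$ coincides with the entire function $2\cos\sqrt\zeta$ on the negative real axis, and hence on the whole half-plane. We conclude by taking $\zeta=\kappa^2$, for which $I(\zeta)$ is real.
\end{proof}

\end{document}
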